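# All or Nothing: Complex Assertions in ABox Abduction under Repair Semantics for $\mathcal{EL}_\bot$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A repair keeps or drops each assertion as a whole. An abductive hypothesis can therefore behave differently when its facts are bundled into complex assertions, even if its logical content stays the same. For flat hypotheses in $\mathcal{EL}_\bot$, the existence of a signature-restricted AR-hypothesis is known to be $\Sigma_2^P$-complete. We classify the combined complexity of this problem for every set of Boolean connectives that hypotheses may use in addition to $\top$ and $\bot$. The input ABox and the observation remain flat, and no fresh individuals are admitted.

The problem is NExpTime-complete for conjunction alone and for disjunction alone, already for propositional Horn TBoxes. With both connectives, it is ExpTime-complete if the signature contains one individual, and NExpTime-complete in general. With parity, it is $\Sigma_3^P$-complete. With $\mathcal{EL}_\bot$ concepts, it is NExpTime-complete. Bundling also changes how properties combine. For conjunctive AR-hypotheses and role-free TBoxes, conflict-confinement lowers the complexity of signature-restricted existence from NExpTime to $\Sigma_2^P$, and raises that of non-trivial existence from coNP to $\Sigma_2^P$.

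## 1 Introduction

Abduction explains a missing entailment by a hypothesis, a set of assertions whose addition to the knowledge base produces the entailment. If the data is inconsistent, entailment can be defined through *repairs*, the maximal consistent subsets of the ABox [5]. Under *AR semantics*, the observation has to follow from every repair. Under *brave semantics*, one repair suffices.

Haak, Koopmann, Mahmood and Turhan [1, 2] determined the complexity of abduction under these semantics for *flat* hypotheses, which use no complex concepts. They also showed that an AR-hypothesis may have to contradict itself, because different repairs can call for incompatible explanations. This suggests a question about the form of hypotheses. Classically, $(A\sqcap B)(a)$ is just another way to write $\{A(a),B(a)\}$. A repair, however, can tear the second apart and not the first. What can a hypothesis achieve if it may choose how to bundle its facts?

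**Example 1.** Two sensors in a greenhouse $g$ report $\mathit{Hot}(g)$ and $\mathit{Cold}(g)$. The heater may be stuck or dead, and the vent may be open or closed. The TBox is

$$\begin{gathered}
\mathit{Hot}\sqcap\mathit{Cold}\sqsubseteq\bot,\quad \mathit{Open}\sqcap\mathit{Closed}\sqsubseteq\bot,\quad \mathit{Hot}\sqcap\mathit{Dead}\sqsubseteq\bot,\quad \mathit{Cold}\sqcap\mathit{Stuck}\sqsubseteq\bot,\\
\mathit{Stuck}\sqcap\mathit{Closed}\sqsubseteq\mathit{Wilting},\qquad \mathit{Dead}\sqcap\mathit{Open}\sqsubseteq\mathit{Wilting}.
\end{gathered}$$

We want to explain $\mathit{Wilting}(g)$ using *Stuck*, *Dead*, *Open* and *Closed*. The set
$$\{(\mathit{Stuck}\sqcap\mathit{Closed})(g),\ (\mathit{Dead}\sqcap\mathit{Open})(g)\}$$
is an AR-hypothesis, since each repair contains one reading and the matching diagnosis. There is no flat AR-hypothesis. To cover both readings, it would have to contain all four facts. But then $\{\mathit{Hot}(g),\mathit{Stuck}(g),\mathit{Open}(g)\}$ is a repair that does not entail the observation.

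Table 1 shows our classification. Conjunction alone, which adds nothing classically, takes the problem from the second level of the polynomial hierarchy to NExpTime. For a single individual, admitting further connectives brings it down to ExpTime, because every hypothesis can then be turned into a ranking of diagnoses.

| Connectives in hypotheses | One individual in $\Sigma$ | Arbitrary $\Sigma$ | Assertions needed |
|---|---|---|---|
| none [2], or $\neg$ | $\Sigma_2^P$ | $\Sigma_2^P$ | polynomially many |
| $\oplus$ | $\Sigma_3^P$ | $\Sigma_3^P$ | polynomially many |
| $\sqcap$ alone, or $\sqcup$ alone | NExpTime | NExpTime | exponentially many |
| $\sqcap,\sqcup$, with or without $\neg$ | ExpTime | NExpTime | exponentially many |
| $\sqcap,\exists$ | NExpTime | NExpTime | exponentially many |

*Table 1: Existence of $\Sigma$-restricted AR-hypotheses for $\mathcal{EL}_\bot$ TBoxes. All complexities are completeness results. The last column is the worst case.*

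For flat hypotheses, a combination of signature restriction, non-triviality and conflict-confinement is as hard as its hardest member [1]. We show that with conjunctions, under AR semantics, the combination can be harder than each member, and also easier than one of them.

Conflict-confining hypotheses go back to Du et al. [3]. Koopmann [4] studied hypotheses with complex concepts under classical semantics, where existence for $\mathcal{EL}_\bot$ is decidable in exponential time. Creignou et al. [6] classified propositional abduction by the connectives of the *knowledge base*, with sets of literals as explanations. It is well known that reasoning from maximal consistent subsets distinguishes the comma from conjunction [7]. We know of no work on finding a hypothesis when this distinction is left to the hypothesis. Techniques that we borrow are credited where they are used.

## 2 Preliminaries

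We assume familiarity with $\mathcal{EL}_\bot$ and use two standard facts [8]. Consistency, subsumption and entailment of assertions are decidable in polynomial time. Every consistent knowledge base (KB) has a *canonical model*, which satisfies only those $\mathcal{EL}_\bot$ concept assertions and role assertions that are entailed. TBoxes consist of concept inclusions. A TBox without role names is *role-free*, and thus a propositional Horn theory. Assertions $A(a)$ and $r(a,b)$, for a concept name $A$ and a role name $r$, are *flat*.

### 2.1 Repair Semantics

Let $\mathcal K=\langle\mathcal T,\mathcal A\rangle$ be a KB. A *repair* is a maximal subset of $\mathcal A$ that is consistent with $\mathcal T$. A *conflict* is a minimal subset that is not. We write $\mathcal K\models_{\rm AR}\alpha$ if every repair entails $\alpha$ with $\mathcal T$, and $\mathcal K\models_{\rm brave}\alpha$ if some repair does. These definitions apply verbatim to ABoxes with complex assertions. For $\mathcal{EL}_\bot$ assertions, AR entailment is in coNP, since a repair that does not entail $\alpha$ can be guessed and verified.

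### 2.2 ABox Abduction with Complex Assertions

For a set $\mathsf B$ of Boolean connectives, a *$\mathsf B$-concept* is built from concept names, $\top$ and $\bot$ using $\mathsf B$. By Post's theorem [9], exactly seven clones of Boolean functions contain both constants. Every $\mathsf B$ is therefore as expressive as one of
$$\emptyset,\quad\{\neg\},\quad\{\oplus\},\quad\{\sqcap\},\quad\{\sqcup\},\quad\{\sqcap,\sqcup\},\quad\{\sqcap,\sqcup,\neg\},$$
where $\oplus$ is exclusive or. The last two express all monotone functions and all Boolean functions, respectively.

**Definition 2.** An *AR-abduction problem* consists of an inconsistent $\mathcal{EL}_\bot$ KB $\mathcal K=\langle\mathcal T,\mathcal A\rangle$ with flat $\mathcal A$ and a flat concept assertion $\alpha$ with $\mathcal K\not\models_{\rm AR}\alpha$. An *AR-hypothesis* is a finite set $\mathcal H$ of concept and role assertions, about individuals of $\mathcal K$ and $\alpha$, such that $\langle\mathcal T,\mathcal A\cup\mathcal H\rangle\models_{\rm AR}\alpha$. It is a *$\mathsf B$-hypothesis* (an *$\mathcal{EL}_\bot$-hypothesis*) if all its concepts are $\mathsf B$-concepts ($\mathcal{EL}_\bot$ concepts). The brave notions are analogous.

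Hypotheses are AR-hypotheses unless we say otherwise. We call $\{\sqcap\}$-hypotheses *conjunctive*.

**Definition 3.** A hypothesis $\mathcal H$ for $\alpha=G(a)$ is

1. *$\Sigma$-restricted*, for a finite set $\Sigma$ of concept, role and individual names given with the input, if it uses only names from $\Sigma$;
2. *conflict-confining*, if $\mathcal A\cup\mathcal H$ and $\mathcal A$ have the same conflicts;
3. *non-trivial*, if it is an $\mathcal{EL}_\bot$-hypothesis and $G$ is not a top-level conjunct of $C$ for any $C(a)\in\mathcal H$.

For flat hypotheses, these are the notions of [1]. The *existence problem* asks whether there is a hypothesis of a given kind. We consider combined complexity throughout.

## 3 Complexity Results for Complex Assertions

We first describe hypotheses by the order that they induce on models. We then treat signature restriction, and finally combinations of properties.

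### 3.1 Hypotheses as Orders

Fix a problem and a signature $\Sigma$. Let $\Omega$ consist of $\mathcal A$ and all flat assertions over $\Sigma$. A *world* is a set $s\subseteq\Omega$ that is consistent with $\mathcal T$ and contains every assertion of $\Omega$ that it entails. It is *good* if it entails $\alpha$, and *bad* otherwise. Good and bad worlds can be recognised in polynomial time.

Let $\mathcal H$ be a set of assertions over $\Sigma$ with Boolean concepts. A world gives each assertion of $\mathcal A\cup\mathcal H$ a truth value, a flat assertion being true iff it belongs to the world. Let $\operatorname{sat}(s)$ be the set of assertions of $\mathcal A\cup\mathcal H$ that are true in $s$. We write $s\preceq t$ if $\operatorname{sat}(s)\subseteq\operatorname{sat}(t)$, and say that $t$ *beats* $s$ if the inclusion is strict. A world is *optimal* if no world beats it. Every world lies below an optimal one. This passage from sets of premises to orders is classical [10].

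**Lemma 4.** *$\mathcal H$ is a hypothesis iff every optimal world is good.*

*Proof.* The assertions of $\Omega$ satisfied by a model of $\mathcal T$ form a world $s$, and the model satisfies exactly $\operatorname{sat}(s)$ among $\mathcal A\cup\mathcal H$. Every world arises in this way from its canonical model. Hence the repairs of $\mathcal A\cup\mathcal H$ are the sets $\operatorname{sat}(s)$ for optimal $s$.

If an optimal world is bad, its canonical model satisfies a repair and falsifies $\alpha$. Conversely, if a model of a repair falsifies $\alpha$, its world is optimal and bad. ∎

Since only the order matters, many assertions can be discarded. The second part of the next lemma uses a dimension argument known from constraint sparsification [11].

**Lemma 5.** *Let $\mathcal H$ be a $\Sigma$-restricted $\mathsf B$-hypothesis, and let $\Sigma$ contain $k$ concept names.*

1. *Some subset of $\mathcal H$ with at most $4^{|\Omega|}$ assertions is a hypothesis.*
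2. *If $\mathsf B=\{\oplus\}$, some subset with at most $\binom{k+2}{2}$ concept assertions per individual is a hypothesis.*

*Proof.* An assertion *separates* $(s,t)$ if it is true in $s$ and false in $t$. A subset of $\mathcal H$ that separates the same pairs of worlds as $\mathcal H$ induces the same order. For (1), keep one assertion for each separated pair.

For (2), keep all role assertions and consider one individual. Represent an $\{\oplus\}$-concept by a vector $h\in\mathbb F_2^{k+1}$. Represent the individual's concept names in $s$ and $t$ by vectors $v,w\in\mathbb F_2^{k+1}$ whose first coordinate is $1$. The truth values of $h$ are then $h^{\mathsf T}v$ and $h^{\mathsf T}w$. So $h$ separates $(s,t)$ iff
$$v^{\mathsf T}(hh^{\mathsf T})(v+w)=1.$$
The left side is linear in the symmetric matrix $hh^{\mathsf T}$, and such matrices lie in a space of dimension $\binom{k+2}{2}$. Keep assertions whose matrices form a basis of the span of all the matrices for this individual. A linear form that is non-zero on one of the matrices is non-zero on a basis element. ∎

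**Conventions for reductions.** A *register* $X$ of width $n\ge1$ consists of concept names $X_i^0,X_i^1$ for $1\le i\le n$. For $x\in\{0,1\}^n$, let $X[x]=\{X_1^{x_1},\dots,X_n^{x_n}\}$. A *colour register* $C$ consists of names $C_1,C_2,C_3$. The *disjointness axioms* of these registers are $X_i^0\sqcap X_i^1\sqsubseteq\bot$, and $C_c\sqcap C_d\sqsubseteq\bot$ for $c\neq d$. A register is *full* in a set of names if the set contains some $X[x]$ or some $C_c$, respectively. Then $x$ or $c$ is its *value*.

We use two kinds of auxiliary names. Their defining axioms are tacitly part of the TBox, and the following descriptions apply to sets of names that respect disjointness.

- $\operatorname{Mis}(X,Y)$ has the axioms $X_i^e\sqcap Y_i^{1-e}\sqsubseteq\operatorname{Mis}(X,Y)$. It fails to be derived iff the names of $X$ and $Y$ that are present lie in $X[x]\cup Y[x]$ for some $x$.
- For a circuit $\gamma$, the name $\langle\gamma(X,Y,\dots)\rangle$ is derived iff the listed registers are full and their values satisfy $\gamma$. This takes polynomially many role-free axioms, with two names per gate and additional names that test fullness. If $\gamma$ is constantly true, we write $\langle\mathrm{full}(X,Y,\dots)\rangle$.

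Unless stated otherwise, there is a single individual $m\in\Sigma$, and $\alpha=G(m)$. We write $N$ for $N(m)$ and identify a set of names with its conjunction. Each ABox below is inconsistent and has an evident repair that does not entail $\alpha$, as Definition 2 requires.

### 3.2 Existence of $\Sigma$-Restricted Hypotheses

We begin with the languages that have only one of $\sqcap$ and $\sqcup$. Our NExpTime lower bounds reduce from *succinct 3-colourability* [12]: given a circuit $\mathrm{edge}$ that defines an undirected graph on $\{0,1\}^n$, decide whether the graph is 3-colourable. Define
$$\mathrm{ok}(x,c,y,d)\ :\Longleftrightarrow\ (x=y\to c=d)\wedge(\mathrm{edge}(x,y)\to c\ne d).$$
Two colour assignments $f,g$ satisfy $\mathrm{ok}(x,f(x),y,g(y))$ for all $x,y$ iff $f=g$ is a proper colouring. This is the familiar cross-examination of two players who cannot communicate [13].

**Theorem 6.** *The existence problem for $\Sigma$-restricted hypotheses is NExpTime-complete for (i) $\{\sqcap\}$-hypotheses, (ii) $\{\sqcup\}$-hypotheses, and (iii) $\mathcal{EL}_\bot$-hypotheses. Hardness holds for role-free TBoxes and one individual.*

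*Proof.* Membership holds for every $\mathsf B$. By Lemma 5, we can guess exponentially many assertions, with concepts given as truth tables. For each of the seven clones, membership of a truth table is decidable in time polynomial in its size. We then test the condition of Lemma 4 by enumerating pairs of worlds. Membership for (iii) is proved in Appendix A.1.

For hardness of (i), take registers $X,P,Q$ of width $n$ and colour registers $C,D$. The names of $P,C$ are *left* names, and those of $Q,D$ are *right* names. The concept names of $\Sigma$ are the left and right names. The ABox consists of the names of $X$ and two further names $L,R$. The TBox contains the disjointness axioms and

$$\begin{gathered}
\operatorname{Mis}(X,P)\sqsubseteq\bot,\qquad \operatorname{Mis}(X,Q)\sqsubseteq\bot,\qquad L\sqcap R\sqsubseteq\bot,\\
L\sqcap N\sqsubseteq\bot\ \text{ for right names }N,\qquad R\sqcap N\sqsubseteq\bot\ \text{ for left names }N,\\
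L\sqcap\langle\mathrm{full}(P,C)\rangle\sqsubseteq G,\qquad R\sqcap\langle\mathrm{full}(Q,D)\rangle\sqsubseteq G,\qquad \langle\mathrm{ok}(P,C,Q,D)\rangle\sqsubseteq G.
\end{gathered}$$

Intuitively, repairs with $L$ or $R$ force the hypothesis to colour each vertex twice. Two of these answers together displace both $L$ and $R$, and are then compared.

**Claim 1.** *The graph is 3-colourable iff there is a $\Sigma$-restricted conjunctive hypothesis.*

($\Rightarrow$) For a proper colouring $f$, let $\mathcal H$ contain, for every $x$, the left assertion $P[x]\cup\{C_{f(x)}\}$ and the right assertion $Q[x]\cup\{D_{f(x)}\}$.

Let $s$ be a bad world. It satisfies at most one assertion of each kind. It does not satisfy one of each, since they would yield $G$. The axioms for $L$ and $R$ now leave two cases: $s$ has neither $R$ nor a right assertion, or it has neither $L$ nor a left assertion. By symmetry, assume the first.

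Choose $x$ such that $X[x]$ contains the $X$-names of $s$. If $s$ satisfies a left assertion, take the $x$ of that assertion. The good world $t=\{L,C_{f(x)}\}\cup X[x]\cup P[x]$ satisfies $s\preceq t$. If $\operatorname{sat}(s)=\operatorname{sat}(t)$, then $t\subseteq s$ and $s$ is good. So $t$ beats $s$.

($\Leftarrow$) Let $\mathcal H$ be a hypothesis, ignoring assertions equivalent to $\bot$. Call $c$ a *left answer at $x$* if $P[x]\cup\{C_c\}$ is a union of members of $\mathcal H$. Define right answers analogously. We show:

$(*)$ If $h\in\mathcal H\cup\{\emptyset\}$ and $\{L\}\cup X[x]\cup h$ is a world, then there is a left answer $c$ at $x$ with $h\subseteq P[x]\cup\{C_c\}$.

Take an optimal world above this one. Delete each $\Sigma$-name that does not belong to a member of $\mathcal H$ true in it. This leaves $\operatorname{sat}$ unchanged, so the resulting world is optimal and hence good. It contains $L$, and therefore neither $R$ nor a right name. Thus $P$ and $C$ are full, and $P$ has value $x$. This proves $(*)$.

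Taking $h=\emptyset$, every vertex has a left answer and, symmetrically, a right answer. Let $c$ be a left answer at $x$ and $d$ a right answer at $y$. The world $P[x]\cup Q[y]\cup\{C_c,D_d\}$ is a union of members of $\mathcal H$, so an optimal world above it contains it. That world has neither $L$ nor $R$. Since it is good, $\mathrm{ok}(x,c,y,d)$ holds. This proves the claim.

As $\Sigma$ contains no role names, the same reduction gives hardness for (iii). For (ii), we use clauses that say "the vertex is not $x$, or its colour is $f(x)$". The construction is in Appendix A.2. ∎

The cross-examination works because conjunctions cannot express arbitrary preferences between worlds. With both $\sqcap$ and $\sqcup$, a hypothesis about one individual can be brought into a linear form.

Suppose that $\Sigma$ consists of one individual $m$ and a set $\Gamma$ of concept names. Let $N=2^{|\Gamma|}$ and $v(s)=\{B\in\Gamma\mid B(m)\in s\}$. A *ranking* is a map $\rho:2^\Gamma\to\{0,\dots,N-1\}$ such that for every bad world $s$, some world $t$ satisfies
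$$s\cap\mathcal A\subseteq t\cap\mathcal A\quad\text{and}\quad\rho(v(s))\le\rho(v(t)),\quad\text{at least one of them strictly.}\tag{R}$$
It is *monotone* if $v\subseteq w$ implies $\rho(v)\le\rho(w)$.

**Lemma 7.** *For such $\Sigma$, a $\Sigma$-restricted $\{\sqcap,\sqcup,\neg\}$-hypothesis exists iff a ranking exists. A $\Sigma$-restricted $\{\sqcap,\sqcup\}$-hypothesis exists iff a monotone ranking exists. In both cases, the concepts of the hypothesis can be chosen to form a chain under subsumption.*

*Proof.* Given a hypothesis, let $\rho(v)$ be the number of its assertions true under $v$. Renumber the values, preserving their order, so that they lie below $N$. If $t$ beats $s$, then (R) holds. If all concepts are monotone, so is $\rho$.

Given a ranking, let $C_j$ be a concept that is true exactly under those $v$ with $\rho(v)\ge j$. For $\mathcal H=\{C_j(m)\mid 1\le j<N\}$, condition (R) implies that $t$ beats $s$. The concepts $C_j$ form a chain, and they are monotone if $\rho$ is. ∎

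**Theorem 8.** *For $\mathsf B=\{\sqcap,\sqcup\}$ and $\mathsf B=\{\sqcap,\sqcup,\neg\}$, the existence problem for $\Sigma$-restricted $\mathsf B$-hypotheses is*

1. *ExpTime-complete if $\Sigma$ contains one individual, with hardness for role-free TBoxes;*
2. *NExpTime-complete in general, with hardness for two individuals.*

*Proof.* We start with membership in (1). We try each set of role assertions $r(m,m)$ over $\Sigma$ and add it to $\mathcal A$. It remains to decide whether a ranking exists, which we do with the algorithm for max-closed constraints [14].

Start with $\rho\equiv N-1$. While some bad world $s$ has no witness for (R), decrease $\rho(v(s))$ by one. In the monotone case, also decrease $\rho(v)$ whenever $v\subseteq w$ and $\rho(v)>\rho(w)$. Reject if a value becomes negative, and accept if no step applies. There are at most $N^2$ steps, each taking exponential time, and upon acceptance $\rho$ is a ranking of the required kind.

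Conversely, every ranking $\rho^*$ of that kind satisfies $\rho^*\le\rho$ throughout. Indeed, if $\rho^*(v(s))=\rho(v(s))$, then a witness for $s$ under $\rho^*$ is also one under $\rho$. In the monotone case, if $\rho^*(v)=\rho(v)$ and $v\subseteq w$, then $\rho(w)\ge\rho^*(w)\ge\rho(v)$. So no value equal to that of $\rho^*$ is ever decreased.

For hardness in (1), consider a circuit $\mathrm{rule}(x,y,z)$ on $n$-bit strings, and call the triples satisfying it *rules*. A *derivation* is an enumeration $u_1,\dots,u_{2^n}$ of all strings such that each $u_j$ has a rule $(u_j,y,z)$ with $y,z\in\{u_1,\dots,u_j\}$.

Deciding whether a derivation exists is ExpTime-hard. To see this, take an alternating machine with polynomial space [15] and initial configuration $\iota$. Assume that every non-halting configuration has two successors, both different from itself. The rules are:

- $(x,x,x)$ for accepting halting configurations $x$;
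- $(x,y,y)$ for existential $x$ with a successor $y$;
- $(x,y,z)$ for universal $x$ with successors $y,z$;
- $(x,\iota,\iota)$ for all strings $x\ne\iota$.

In a derivation, the strings up to and including $\iota$ cannot use the last kind of rule. By induction, the machine accepts from each of them. Conversely, if the machine accepts, list the configurations from which it accepts by the least height of an accepting tree, and then list all other strings.

Now take registers $X,U,V,W$ of width $n$. The ABox consists of the names of $X$, and the concept names of $\Sigma$ are those of $U,V,W$. The TBox contains the disjointness axioms and
$$\operatorname{Mis}(X,U)\sqcap\operatorname{Mis}(X,V)\sqcap\operatorname{Mis}(X,W)\sqsubseteq\bot,\qquad \langle X=U\wedge\mathrm{rule}(U,V,W)\rangle\sqsubseteq G.$$

**Claim 2.** *A derivation exists iff a $\Sigma$-restricted $\mathsf B$-hypothesis exists.*

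($\Rightarrow$) Let $(u_j,y_j,z_j)$ be the rules of a derivation, and put
$$e_j=U[u_j]\cup V[y_j]\cup W[z_j],\qquad \mathcal H=\{e_1\sqcup\dots\sqcup e_j\mid 1\le j\le2^n\}.$$
Each $t_j=X[u_j]\cup e_j$ is a good world. Let $s$ be optimal, so that it contains exactly one $e_j$. Indeed, it cannot contain two, and if it contained none, any $t_i$ containing its $X$-names would beat it.

By the first displayed axiom, the $X$-names of $s$ lie in $X[u_j]$, $X[y_j]$ or $X[z_j]$. Hence they lie in $X[u_i]$ for some $i\le j$, and $s\preceq t_i$. Optimality forces $i=j$ and $s=t_j$, so $s$ is good.

($\Leftarrow$) Given a hypothesis $\mathcal H$, let $k(x)$ be the largest number of its assertions true in a world containing $X[x]$. Every such world that attains this number is optimal, hence good. Choose one. It has the form $X[x]\cup e$, where $e=U[x]\cup V[y]\cup W[z]$ for a rule $(x,y,z)$.

For $u\in\{y,z\}\setminus\{x\}$, the set $X[u]\cup e$ is a bad world in which $k(x)$ assertions of $\mathcal H$ are true. It cannot attain $k(u)$, so $k(u)>k(x)$. Sorting the strings by decreasing $k$ gives a derivation. This proves the claim.

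Membership in (2) was shown in the proof of Theorem 6. For hardness, we reduce from succinct 3-colourability, with registers $X,P,Q$ and colour registers $C,D$. The signature consists of individuals $a,b$ and the names of $P,C$. The ABox contains $r(a,b)$ and asserts all names of $X$ for both individuals. The observation is $G(a)$. The TBox contains the disjointness axioms for $X,P,C$ and
$$\operatorname{Mis}(X,P)\sqsubseteq\bot,\quad \exists r.P_i^e\sqsubseteq Q_i^e,\quad \exists r.C_c\sqsubseteq D_c,\quad \langle\mathrm{ok}(P,C,Q,D)\rangle\sqsubseteq G.$$

A world consists of three independent choices: whether it contains $r(a,b)$, its part at $a$, and its part at $b$. Each concept assertion concerns one individual, so $\preceq$ is the product of three orders. A world is therefore optimal iff it contains $r(a,b)$ and both parts are optimal in their own orders.

Given a proper colouring $f$, assert every conjunction $P[x]\cup\{C_{f(x)}\}$ for both individuals. Every part then lies below one of the form $X[x]\cup P[x]\cup\{C_{f(x)}\}$, and only these parts are optimal. So all optimal worlds are good.

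Conversely, given a hypothesis, choose for each $x$ an optimal part at $a$ containing $X[x]$. Likewise choose for each $y$ an optimal part at $b$ containing $X[y]$. Every combination of these, together with $r(a,b)$, is optimal and hence good. So the parts contain $P[x]$ and $P[y]$, respectively, and colours $f(x)$ and $g(y)$ with $\mathrm{ok}(x,f(x),y,g(y))$. ∎

The remaining sets of connectives admit small hypotheses and stay within the polynomial hierarchy.

**Theorem 9.** *The existence problem for $\Sigma$-restricted $\mathsf B$-hypotheses is (i) $\Sigma_2^P$-complete for $\mathsf B=\emptyset$ and $\mathsf B=\{\neg\}$, and (ii) $\Sigma_3^P$-complete for $\mathsf B=\{\oplus\}$. Hardness holds for role-free TBoxes and one individual.*

*Proof.* In (i), there are polynomially many assertions up to equivalence, so we can guess $\mathcal H$. Replace each $\neg B$ by a fresh name $\bar B$ and add $B\sqcap\bar B\sqsubseteq\bot$. For every subset of $\mathcal A\cup\mathcal H$, this preserves consistency and entailment of $\alpha$. A coNP check remains.

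Hardness follows the flat case [1]. Given $\exists u\forall v\,\psi$, put the names of a register $U$ into $\Sigma$ and those of a register $V$ into $\mathcal A$. Use the disjointness axioms and $\langle\psi(U,V)\rangle\sqsubseteq G$. If $u$ witnesses the formula, the flat assertions in $U[u]$ form a hypothesis. Conversely, given any hypothesis, take a consistent set $S$ of $U$-names that satisfies as many of its assertions as possible. Every world $S\cup V[v]$ is optimal, so $S=U[u]$ for a witness $u$.

In (ii), Lemma 5 lets us guess a hypothesis of polynomial size. We then check that for every bad world there is a world that beats it. This gives membership in $\Sigma_3^P$. Hardness is proved in Appendix A.3. ∎

The reductions also give unconditional lower bounds on the size of hypotheses.

**Corollary 10.** *For each language in Theorems 6 and 8, there are problems of size polynomial in $n$ that have a $\Sigma$-restricted hypothesis, but none with fewer than $2^n-1$ assertions. They use role-free TBoxes and one individual.*

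*Proof.* For $\{\sqcap\}$ and $\mathcal{EL}_\bot$, apply Claim 1 to the $n$-dimensional hypercube. Let $c$ be a left answer at $x$, and choose $h\in\mathcal H$ with $C_c\in h\subseteq P[x]\cup\{C_c\}$. Suppose that $h$ omits a name of $P[x]$. By $(*)$, $c$ is also a left answer at a neighbour of $x$. A right answer at $x$ would then be both equal to and different from $c$. Hence $h=P[x]\cup\{C_c\}$, which gives $2^n$ distinct assertions. The case $\{\sqcup\}$ is treated in Appendix A.2.

For Theorem 8, read strings as numbers and let the rules be $(x,y,y)$ with $y=\max(x-1,0)$. The proof of Claim 2 gives $k(0)>k(1)>\dots>k(2^n-1)\ge0$, so $|\mathcal H|\ge2^n-1$. ∎

### 3.3 Combinations of Properties

We now ask how bundling interacts with the other properties. The hypothesis in Example 1 introduces conflicts, and the next lemma shows that this is unavoidable whenever conjunctions help.

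**Lemma 11.** *If there is a conjunctive conflict-confining AR-hypothesis, then there is a flat one. The same holds for brave hypotheses, with or without conflict-confinement. Non-triviality and $\Sigma$-restriction are preserved.*

*Proof.* A set $\mathcal H$ is conflict-confining iff $\mathcal H_0=\mathcal H\setminus\mathcal A$ is consistent with every repair $\mathcal R$ of $\mathcal K$. Indeed, an inconsistent set $\mathcal R\cup\mathcal H_0$ contains a new conflict. Conversely, the part of a new conflict that lies in $\mathcal A$ extends to a repair inconsistent with $\mathcal H_0$.

For conflict-confining $\mathcal H$, the repairs of $\mathcal A\cup\mathcal H$ are therefore the sets $\mathcal R\cup\mathcal H_0$. Splitting the conjunctions in $\mathcal H_0$ gives a logically equivalent flat set $\mathcal H_1$. It is again conflict-confining, and the repairs of $\mathcal A\cup\mathcal H_1$ are the equivalent sets $\mathcal R\cup\mathcal H_1$. This covers both semantics.

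For an arbitrary brave hypothesis, split the assertions that it contributes to a repair entailing $\alpha$. The split repair is consistent and extends to a repair of the new ABox. ∎

For flat AR-hypotheses, non-triviality and signature restriction both lead to $\Sigma_2^P$-completeness. With complex assertions they come apart, since non-triviality now admits a canonical candidate. For $\alpha=G(a)$, let
$$\mathcal H^*=\{D(a)\mid D\sqsubseteq E\in\mathcal T,\ G\text{ is a top-level conjunct of }E\text{ but not of }D\}.$$

**Theorem 12.** *Without a signature restriction, a non-trivial $\mathcal{EL}_\bot$-hypothesis exists iff $\mathcal H^*$ is one. The existence problem is coNP-complete, with hardness for role-free TBoxes.*

*Proof.* Let $\mathcal H$ be a non-trivial hypothesis. Suppose that a repair $\mathcal R^*$ of $\mathcal A\cup\mathcal H^*$ does not entail $\alpha$. It contains neither $\alpha$ nor a member of $\mathcal H^*$, so it is a repair of $\mathcal K$. Extend it to a repair $\mathcal R$ of $\mathcal A\cup\mathcal H$. Then $\mathcal R\cap\mathcal A=\mathcal R^*$, so no assertion $C(a)\in\mathcal R$ has $G$ as a top-level conjunct.

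Let $\mathcal I$ be a model of $\mathcal T$ and $\mathcal R$. By maximality of $\mathcal R^*$, it satisfies no member of $\mathcal H^*$. Obtain $\mathcal J$ by adding a copy $e$ of $a^{\mathcal I}$ that has the same concept names except $G$. Add all edges obtained from edges of $\mathcal I$ by replacing occurrences of $a^{\mathcal I}$ with $e$, and interpret $a$ as $e$.

The map that sends $e$ to $a^{\mathcal I}$ and fixes all other elements is a homomorphism onto $\mathcal I$. Hence the old elements satisfy the same concepts as before. The element $e$ satisfies exactly those concepts of $a^{\mathcal I}$ that do not have $G$ as a top-level conjunct. So $\mathcal J$ satisfies $\mathcal R$.

It also satisfies $\mathcal T$. If $e$ satisfies $D$ for an axiom $D\sqsubseteq E$, then $\mathcal I$ satisfies $D(a)$, so $D(a)\notin\mathcal H^*$. Since $G$ is not a top-level conjunct of $D$, it is not one of $E$ either, and $e$ satisfies $E$. But $\mathcal J$ falsifies $\alpha$, which contradicts the assumption on $\mathcal H$.

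Membership in coNP follows by testing $\mathcal H^*$. For hardness, take a circuit $\gamma$ and let $\mathcal A$ consist of the names of a register $X$. Use the disjointness axioms, $\langle\neg\gamma(X)\rangle\sqcap G\sqsubseteq\bot$ and $B\sqsubseteq G$. If $\gamma$ is a tautology, then $\{B(m)\}$ is a flat, non-trivial, conflict-confining hypothesis. Otherwise some repair $X[x]$ is inconsistent with $G(m)$. It extends to a repair of $\mathcal A\cup\mathcal H$ for every $\mathcal H$, so no hypothesis exists. ∎

**Corollary 13.** *For role-free TBoxes, the existence problem for conjunctive AR-hypotheses is complete for the classes in the last column below.*

| Required properties | Flat [1, 2] | Conjunctive |
|---|---|---|
| conflict-confining | coNP | coNP |
| non-trivial | $\Sigma_2^P$ | coNP |
| $\Sigma$-restricted, with or without non-trivial | $\Sigma_2^P$ | NExpTime |
| conflict-confining and one or both of the others | $\Sigma_2^P$ | $\Sigma_2^P$ |

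*Proof.* Lemma 11 reduces the first and last rows to the flat case. For the first row, flat existence is in coNP [2], and the reduction in Theorem 12 gives hardness. For the last row, flat existence is $\Sigma_2^P$-complete by a role-free reduction [1].

The second row follows from Theorem 12, because $\mathcal H^*$ is conjunctive when $\mathcal T$ is role-free. The third follows from Theorem 6. There, $G\notin\Sigma$ in the reduction, and the algorithm can also check non-triviality. ∎

## 4 Conclusion and Outlook

The flatness of hypotheses has a large effect on abduction under AR semantics. A hypothesis that may bundle its facts can carry a separate diagnosis for each of exponentially many repairs. The complexity then depends on which orders between worlds its connectives can express. Conjunctions give no additional solutions under brave semantics or under conflict-confinement, but they change the complexity of both non-trivial and signature-restricted AR-abduction.

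We have treated combinations of properties only for conjunctive hypotheses. Lemma 11 relies on splitting assertions, so the other connectives need a separate analysis. We also leave open the verification of minimal hypotheses and the case of $\mathcal{ALC}$ assertions.

## A Technical Appendix

### A.1 Proof Details for Theorem 6(iii)

We abstract concepts to types, as is done for classical abduction in [4]. Let $\mathrm{sub}$ consist of $\bot$, the concept name of $\alpha$, and all subconcepts of $\mathcal T$. For an $\mathcal{EL}_\bot$ concept $C$, let $\operatorname{tp}(C)$ be the conjunction of all $D\in\mathrm{sub}$ with $\mathcal T\models C\sqsubseteq D$.

**Lemma 14.** *Let $\mathcal I$ be a model of $\mathcal T$ and $d\in\operatorname{tp}(C)^{\mathcal I}$. By adding elements, edges and concept memberships, $\mathcal I$ can be extended to a model $\mathcal J$ of $\mathcal T$ with $d\in C^{\mathcal J}$, in which every old element satisfies the same members of $\mathrm{sub}$ as before.*

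*Proof.* The concept $C$ is satisfiable w.r.t. $\mathcal T$, since $\bot\in\mathrm{sub}$. Take a canonical model of $\mathcal T$ with an element $e$ that satisfies exactly the subsumers of $C$. Form its disjoint union with $\mathcal I$, and give $d$ the concept names and outgoing edges of $e$. The new elements have no edges into $\mathcal I$, so they satisfy the same concepts as in the canonical model. Thus $d\in C^{\mathcal J}$.

The statement about old elements follows by induction on the concepts in $\mathrm{sub}$. A name or existential restriction in $\mathrm{sub}$ that $d$ receives from $e$ is a conjunct of $\operatorname{tp}(C)$, so it already held at $d$. It follows that $\mathcal J$ is a model of $\mathcal T$. ∎

Such extensions preserve all $\mathcal{EL}_\bot$ assertions, and $\mathcal T\models C\sqsubseteq\operatorname{tp}(C)$. This has two consequences.

First, replacing $C(b)$ by $\operatorname{tp}(C)(b)$ in a set of assertions preserves both consistency and entailment of $\alpha$. Assertions about one individual with equal types lie in the same repairs. Hence $\mathcal H$ is a hypothesis iff it is one after every concept has been replaced by its type.

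Second,
$$\operatorname{tp}(C\sqcap C')=\operatorname{tp}(\operatorname{tp}(C)\sqcap\operatorname{tp}(C')),\qquad \operatorname{tp}(\exists r.C)=\operatorname{tp}(\exists r.\operatorname{tp}(C)).$$
The at most $2^{|\mathrm{sub}|}$ types of concepts over $\Sigma$ can therefore be computed by saturation in exponential time.

We now guess a set of role assertions over $\Sigma$ and of assertions that assign these types to individuals of $\Sigma$. To check it, introduce a name $N_D\equiv D$ for each $D\in\mathrm{sub}$. The guessed set becomes conjunctive over polynomially many names, so Lemma 4 applies and can be tested in exponential time. ∎

### A.2 Construction Used for Theorem 6(ii)

Take registers $X,Y,P$ of width $n$ and a colour register $C$. The concept names of $\Sigma$ are those of $P,C$. The ABox consists of the names of $X,Y$ and three further names $L,Z,W$. The TBox contains the disjointness axioms and, for all $i,e,c$,

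$$\begin{gathered}
\operatorname{Mis}(X,P)\sqcap\operatorname{Mis}(Y,P)\sqsubseteq\bot,\qquad L\sqcap Z\sqsubseteq\bot,\qquad L\sqcap W\sqsubseteq\bot,\\
W\sqcap C_c\sqsubseteq\bot,\qquad Z\sqcap C_c\sqcap P_i^e\sqsubseteq\bot,\\
W\sqsubseteq G,\qquad L\sqcap C_c\sqsubseteq G,\qquad Z\sqcap\langle\neg\mathrm{edge}(X,Y)\rangle\sqsubseteq G.
\end{gathered}$$

**Claim 3.** *The graph is 3-colourable iff there is a $\Sigma$-restricted $\{\sqcup\}$-hypothesis.*

($\Rightarrow$) For a proper colouring $f$, let $\mathcal H$ consist of the clauses
$$h_z=C_{f(z)}\sqcup P_1^{1-z_1}\sqcup\dots\sqcup P_n^{1-z_n}\qquad(z\in\{0,1\}^n).$$
Let $s$ be bad, so that $W\notin s$. By the first axiom, there are $x,y$ and $z\in\{x,y\}$ such that the names of $X,Y,P$ in $s$ lie in $X[x]\cup Y[y]\cup P[z]$.

Suppose that $Z\notin s$. The world $\{L,C_{f(z)}\}\cup X[x]\cup Y[y]\cup P[z]$ satisfies all of $\mathcal H$ and lies above $s$. It beats $s$, because either $L\notin s$, or $s$ has no colour and falsifies $h_z$.

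Suppose that $Z\in s$, so that $L\notin s$. For $u\in\{x,y\}$, the world $t_u=\{Z,W\}\cup X[x]\cup Y[y]\cup P[u]$ satisfies all clauses except $h_u$. It therefore beats $s$ if $s$ falsifies $h_u$.

- If $s$ has no colour, it falsifies $h_z$.
- If $s$ has a colour, it has no name of $P$. If, in addition, $X$ or $Y$ is not full, then $s\cup X[x]\cup Y[y]$ beats $s$.
- Otherwise $s$ has a colour $c$ and both registers are full. Since $s$ is bad, $x$ and $y$ are adjacent. Some $u\in\{x,y\}$ has $f(u)\ne c$, and $s$ falsifies $h_u$.

($\Leftarrow$) Let $\mathcal H$ be a hypothesis, ignoring assertions equivalent to $\top$. Call $c$ *available at $x$* if some clause of $\mathcal H$ contains $C_c$ and no name of $P[x]$.

The world $\{L\}\cup X[x]\cup Y[x]\cup P[x]$ is bad. A world that beats it contains the same assertions of $\mathcal A$, so its $P$-names lie in $P[x]$. It must also satisfy an additional clause, which it can only do through a colour. So some colour is available at $x$.

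Suppose that some colour is available at both ends of an edge $xy$. Among these colours, choose $c$ such that $C_c$ occurs in as many clauses as possible. The world $s=\{Z,C_c\}\cup X[x]\cup Y[y]$ is bad, so some world $t$ beats it.

If $t$ has no colour, its $\Sigma$-names lie in $P[x]$ or in $P[y]$. It then falsifies a clause that witnesses the availability of $c$, although $s$ satisfies this clause. So $t$ has a colour $d$, and hence $t=\{Z,C_d\}\cup X[x]\cup Y[y]$. The clauses containing $C_d$ then properly include those containing $C_c$. Thus $d$ is available at both $x$ and $y$, contradicting the choice of $c$. Choosing an available colour at each vertex therefore gives a proper colouring. ∎

For Corollary 10, let the graph be the hypercube. A clause that makes $c$ available at $x$ contains no $P_i^{x_i}$. It contains every $P_i^{1-x_i}$, since otherwise it would also make $c$ available at a neighbour of $x$. The clause thus determines $x$, and $|\mathcal H|\ge2^n$.

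### A.3 Construction Used for Theorem 9(ii)

We reduce from the truth of $\exists u\forall v\exists w\,\varphi$. Take registers $U,V,W$, and let the set $\Gamma$ of concept names in $\Sigma$ consist of the names of $U$ and $W$. We must prevent the hypothesis from linking its choice of $u$ to $w$. To this end, we add tests that force it to use the names of $U$ only as flat assertions.

A *test* is a pair $\tau=(P,S)$, where $P$ is a name of $U$ and $S\subseteq\Gamma\setminus\{P\}$ has at most one element. The ABox consists of the names of $V$, a name $O$, and the *modes* $M$ and $Z_\tau$, one for each test. The TBox makes the modes pairwise disjoint. It contains the disjointness axioms for $V$ and

$$\begin{gathered}
M\sqcap U_i^0\sqcap U_i^1\sqsubseteq\bot,\qquad M\sqcap W_i^0\sqcap W_i^1\sqsubseteq\bot,\\
M\sqcap\langle\neg\varphi(U,V,W)\rangle\sqsubseteq\bot,\qquad M\sqcap\langle\varphi(U,V,W)\rangle\sqsubseteq G.
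\end{gathered}$$

For each test $\tau=(P,S)$, it further contains
$$Z_\tau\sqsubseteq N\ \ (N\in S),\qquad Z_\tau\sqcap N\sqsubseteq\bot\ \ (N\in\Gamma\setminus(S\cup\{P\})),\qquad Z_\tau\sqcap O\sqsubseteq P\sqcap G.$$

**Claim 4.** *The formula is true iff there is a $\Sigma$-restricted $\{\oplus\}$-hypothesis.*

($\Rightarrow$) Let $u$ be a witness. Let $\mathcal H$ consist of the flat assertions in $U[u]$ and all assertions $W_i^0\oplus W_i^1$. Consider a bad world $s$.

If $s$ contains $Z_\tau$ for some $\tau=(P,S)$, then $O\notin s$. The world $s\cup\{O,P\}$ beats $s$, because $P$ occurs in $\mathcal H$ at most as a flat assertion.

Otherwise, choose $v$ such that $V[v]$ contains the $V$-names of $s$, and choose $w$ with $\varphi(u,v,w)$. The world $t=\{M,O\}\cup U[u]\cup V[v]\cup W[w]$ satisfies all of $\mathcal H$, and $s\preceq t$. If $\operatorname{sat}(s)=\operatorname{sat}(t)$, then $s$ contains $M$ and all three registers are full in it, so $s$ is good. Hence $t$ beats $s$.

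($\Leftarrow$) Let $\mathcal H$ be a hypothesis, and suppose that $h\in\mathcal H$ depends on a name $P$ of $U$. For a test $\tau=(P,S)$ and any $v$, the world $s=\{Z_\tau\}\cup V[v]\cup S$ is bad. The only worlds that can beat it are $s\cup\{P\}$ and $s\cup\{P,O\}$. So if $h$ is true under $S$, it is true under $S\cup\{P\}$.

Adding $P$ flips the value of $h$, so $h$ is false under $S$. This holds for $S=\emptyset$ and for every singleton $S\subseteq\Gamma\setminus\{P\}$. Since $h$ is affine, it is equivalent to $P$. We may thus assume that the names of $U$ occur in $\mathcal H$ only as flat assertions.

Choose $u$ such that $U_i^{u_i}\in\mathcal H$ whenever $\mathcal H$ contains $U_i^0$ or $U_i^1$. Fix any $v$. Take an optimal world above $\{M\}\cup U[u]\cup V[v]$, and delete the names of $U$ that are not in $\mathcal H$. The result is a world with the same set $\operatorname{sat}$, so it is optimal and hence good.

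As this world contains $M$, all three registers are full and their values satisfy $\varphi$. For each $i$, one of $U_i^0,U_i^1$ has survived the deletion. Hence $U_i^{u_i}$ belongs to $\mathcal H$, and therefore to the world. The values of $U$ and $V$ are thus $u$ and $v$, and $\varphi(u,v,w)$ holds for the value $w$ of $W$. Since $v$ was arbitrary, the formula is true. ∎
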